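# How Many Hard Concepts Is a Soft Concept Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that shares one classifier of states among many tasks may let that classifier be stochastic (soft) or deterministic (hard). The mutual information loss used to learn such concepts always has a hard minimizer, which suggests that the choice is harmless. We show that it is costly for control, and we determine the cost. Let $M$ be the number of hard concepts needed, in the worst case, to match the normalized return of $N$ soft concepts within $\epsilon$. For an effective horizon $H$, put $k=\sqrt{H\min(H,N)}/\epsilon$. We prove that $M=[\Theta(k/N)]^{(N-1)/2}$ when $N\le k$, and that $\log M=\Theta(k\log(eN/k))$ when $N\ge k$. Two soft concepts are thus worth $\Theta(H^{1/4}\epsilon^{-1/2})$ hard ones, and a large set of $N$ soft concepts is worth $N^{\Theta(H/\epsilon)}$. The upper bounds are attained without any knowledge of the tasks. We also give tasks in which a soft classifier is almost optimal, while every minimizer of the information loss with as many concepts forfeits about half of the return.

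## 1 Introduction

An animal that is unsure of what it has seen can look again. A second glance is cheap, and it may fall on a feature that the first one missed. A perceptual system with few categories can therefore serve many purposes, provided that its output varies between glances. An artificial agent has the same resource when it assigns states to categories at random.

Gomez, Quijano, and Giraldo [1] call such categories *concepts*. They learn one classifier $\phi$ for all tasks by minimizing $I(S:A|S_\phi,C)$, the information that the state retains about the optimal action once the concept and the task are known. As in earlier work on soft aggregation [2], [3], their classifier may be stochastic. Their transfer guarantee, however, is stated for a deterministic one. As far as the loss is concerned, this restriction is free, because losses of this kind are concave in the classifier [4]. Here we ask what the restriction costs in return, and how many additional concepts compensate for it.

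Randomization has been studied mostly on the side of the policy. Under a fixed observation map, stochastic memoryless policies can outperform deterministic ones [5], and the stochasticity they require can be bounded in terms of state aliasing [6]. In atomless models with finitely many criteria, deterministic policies suffice [7]. Recent work certifies the loss from rounding a policy in a given MDP [8]. In our problem the policy may always randomize, and only the shared classifier is restricted. We know of no previous bounds for it, but two standard arguments apply. The simulation lemma [9], with a net of the simplex, gives $[O(H/\epsilon)]^{N-1}$ hard concepts. Replacing distributions by samples, as is done for games [10], [11], gives $N^{O(H^2/\epsilon)}$ when one bounds the probability of reusing a sample. Neither has the right dependence on the horizon.

We make three contributions. First, we show that $O(H/\epsilon)$ samples per state preserve the expected return of every policy in every task. Second, we find the number of hard concepts that replaces $N$ soft ones, with matching upper and lower bounds in $N$, $H$, and $\epsilon$ simultaneously. Third, we show that information minimization discards the advantage of soft concepts even when that advantage is exponential.

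## 2 Concept hardening

### 2.1 Multi-task control with concepts

We consider finite contextual Markov decision processes (CMDPs). A task $c$ is drawn from a distribution $p_C$ and determines the initial state distribution, the transitions, and the rewards. Rewards lie in $[0,1]$, and the discount $\gamma$ defines the horizon $H=1/(1-\gamma)$, which we assume to be at least 2. Logarithms are natural.

A classifier with $N$ concepts is a map $\phi:\mathcal S\to\Delta([N])$ that does not depend on the task. It is *hard* if every $\phi(s)$ is a point mass. At each step the agent draws a fresh concept $z\sim\phi(s)$ and then an action from an abstract policy $\pi(\cdot|z,c)$. The normalized returns are

$$
J_c(\phi,\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r_t,
\qquad
J(\phi)=\max_\pi\ \mathbb E_{c\sim p_C}\,J_c(\phi,\pi).
$$

We define $M(N,H,\epsilon)$ as the least integer $M$ with the following property: for every CMDP with horizon $H$ and every classifier $\phi$ with $N$ concepts, some hard classifier $\psi$ with at most $M$ concepts satisfies $J(\psi)\ge J(\phi)-\epsilon$. The classifier $\psi$ may be tailored to the CMDP, and its abstract policy is optimized anew.

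### 2.2 Concepts as repeated glances

Imagine a departure board with room for a single line. The schedule is the state, the line displayed is the concept, and each passenger is a task. The board does not know who is looking at it. If the line is a fixed function of the schedule, most passengers never learn their gate. If the board keeps displaying a random flight, all of them learn it after a short wait, and none needs to remember the earlier lines.

This advantage comes from revisiting a state. It is convenient to view discounting as stopping: after each action, with probability $1-\gamma$, the episode ends and pays the reward of that step. The expected payment is $J_c$. We also describe classifiers by nonnegative weights $x_{s,z}$, with $\phi(z|s)=x_{s,z}/|x_s|$ and $|x_s|=\sum_zx_{s,z}>0$.

**Lemma 1:** *Fix a task and an abstract policy, and let $d_s$ be the expected number of visits to $s$ in an episode. For each $s$ there are numbers $b,\rho\ge0$ and vectors $u,w$, none depending on the row $x_s$, such that $0\le u_z\le w_z$, $1/H\le w_z\le1$, and*

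$$
J_c=b+\rho V_s,\qquad
V_s=\frac{\langle x_s,u\rangle}{\langle x_s,w\rangle},\qquad
d_s=\frac{\rho\,|x_s|}{\langle x_s,w\rangle}. \tag{1}
$$

*The advantages $g_{s,z}=u_z-V_sw_z$ satisfy $|g_{s,z}|\le w_z$, and*

$$
\sum_sd_s=H,\qquad \sum_sd_s\sum_z\phi(z|s)\,g_{s,z}^2\le\frac14 . \tag{2}
$$

Both parts are standard. The fractional linear form (1) appears in [12], [13], and (2) is a total variance bound of the kind used in [14]. Here $w_z$ is the probability of never coming back to $s$ after drawing $z$. If no state can be revisited, then $w\equiv1$, the return is affine in each row of $\phi$, and $N$ hard concepts are enough. All proofs are in the Supplementary Material.

### 2.3 Hardening concepts by sampling

Suppose that every row of $\phi$ belongs to a set of $M$ vectors. The map from a state to its row is then a hard classifier with $M$ concepts. It achieves the same return, because the abstract policy can draw $z$ from the row by itself. Hardening therefore amounts to reducing the number of distinct rows.

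**Theorem 1:** *Obtain $\hat\phi$ by replacing each row $\phi(s)$, independently, with the empirical distribution of $K$ samples from it. For every CMDP, task $c$, and abstract policy $\pi$,*

$$
\big|\mathbb E\,J_c(\hat\phi,\pi)-J_c(\phi,\pi)\big|\le \frac{2H}{K}.
$$

An episode may reuse a sample many times when $K$ is of order $H/\epsilon$. Theorem 1 says that this hardly matters. When there are few concepts, a second rounding step reduces the number of rows further.

**Lemma 2:** *Let $p\in\{2,4\}$ and $B>0$. Let $x$ be weights with $|x_s|\ge1$ whose nonzero entries are at least $1/B$. Keep one designated entry of each row. Round all other entries, independently and without bias, to the adjacent points of the grid $\{j^p/B:j=0,1,\dots\}$. For every task and abstract policy, the expected return changes by at most $36H/B$ if $p=2$, and by at most $450\sqrt{H/B}$ if $p=4$.*

This is randomized rounding [15] on a nonuniform grid. The grid of fourth powers is the one that lets us use the variance bound in (2).

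### 2.4 Hardening by rounding is optimal

**Theorem 2:** *There are universal constants $\kappa_1,\dots,\kappa_4>0$ such that the following holds. Let $N\ge2$, $H\ge2$, $0<\epsilon\le2^{-17}$, and*

$$
k=\frac{\sqrt{H\min(H,N)}}{\epsilon}.
$$

*(i) If $N\le k$, then*

$$
\Big(\frac{\kappa_1k}{N}\Big)^{(N-1)/2}\le M(N,H,\epsilon)\le\Big(\frac{\kappa_2k}{N}\Big)^{(N-1)/2}.
$$

*(ii) If $N\ge k$, then*

$$
\Big(\frac{eN}{k}\Big)^{\kappa_3k}\le M(N,H,\epsilon)\le\Big(\frac{eN}{k}\Big)^{\kappa_4k}.
$$

*The upper bounds hold for all $\epsilon\le1$, through a random rounding that depends only on $\phi$, $H$, and $\epsilon$.*

The theorem describes three regimes.

| Soft concepts | Hard concepts needed |
|---|---|
| $N\le H$ | $\big[\Theta\big(H/(N\epsilon^2)\big)\big]^{(N-1)/4}$ |
| $H\le N\le H/\epsilon$ | $\big[\Theta\big(H/(N\epsilon)\big)\big]^{(N-1)/2}$ |
| $N\ge H/\epsilon$ | $(eN\epsilon/H)^{\Theta(H/\epsilon)}$ |

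The lower bounds hold against classifiers designed with full knowledge of the tasks. In the worst case, that knowledge only changes the constants.

### 2.5 Compositional concepts

A compositional concept in [1] is a tuple of simpler concepts, each produced by its own classifier. The $K$ samples of Theorem 1 form such a tuple, and each of its entries is a hard classifier once the samples are fixed.

**Corollary 1:** *In any CMDP, a classifier with $N$ concepts can be replaced by a tuple of $\lceil2H/\epsilon\rceil$ hard classifiers, with $N$ concepts each, at a loss of at most $\epsilon$. If $\epsilon\le2^{-17}$ and $N\ge(H/\epsilon)^2$, then $\Omega(H/\epsilon)$ such classifiers are necessary in the worst case.*

### 2.6 Information minimization selects hard concepts

In the loss $I(S:A|S_\phi,C)$, actions follow an optimal policy $\pi^*$ and states follow its discounted distribution $p_S(\cdot|c)$. Concavity provides one hard minimizer [4]. We need the slightly stronger fact that there are no others.

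**Lemma 3:** *Suppose that the distributions $p_S(\cdot|c)$ have a common support, and that the minimum of the loss over classifiers with $N$ concepts is positive. Then every minimizer is hard on that support.*

## 3 Constructions

We use two families of tasks. The first formalizes the example of Section 2.2, and the second yields the lower bounds in Theorem 2. In both, the state holds one private item for each of $m$ equally likely tasks. A small classifier cannot reveal much about a typical item, which is the usual random access argument [16].

### 3.1 Tasks

**Board:** The initial state is a uniform string $x\in\{0,1\}^m$, and the actions are $0$, $1$, and *wait*. Waiting leaves the state unchanged. In task $c$, action $x_c$ leads to an absorbing state with reward 1, and action $1-x_c$ leads to an absorbing state with reward 0. Strings give no reward.

**Ladder:** Put

$$
n=\min(H,N),\qquad \nu=\frac1n,\qquad \eta=\frac2{H-1},\qquad L=\big\lceil\sqrt{H/n}\,\big\rceil,
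$$

and fix a finite set $\mathcal X\subset\Delta([N])$. A *gate* is a subset $G\subseteq[N]$. Let $P$ be the law of the gate that contains each element independently with probability $\nu$. For $x\in\mathcal X$, write $x(G)=\sum_{z\in G}x_z$ and define the probability distribution

$$
\omega_x(G)=P(G)\,\frac{2x(G)+\eta}{2\nu+\eta}. \tag{3}
$$

The agent moves among the levels $v=-L,\dots,L$, and its reward is $(v+L)/(2L)$. Each extreme level is a single absorbing state. To *enter* an interior level $v$ is to move to a state $(v,x,G_1,\dots,G_m)$, where $x$ is drawn afresh and uniformly from $\mathcal X$, and the gates are then drawn independently from $\omega_x$. An episode starts by entering level 0.

The action set is $[N]$. In task $c$, action $a$ has the following effect:

- with probability $\frac12\mathbf 1[a\in G_c]$, the agent enters level $v+1$;
- with probability $\frac12x(G_c)$, it enters level $v-1$;
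- otherwise, the state does not change.

### 3.2 Results

**Proposition 1:** *In the Board tasks with $m\ge3$, some classifier with $2m$ concepts has $J\ge1-m/H$. Every hard classifier with $M$ concepts has*

$$
J\le\frac12+\sqrt{\frac{\log M}{2m}} . \tag{4}
$$

*If $M<2^m$, then (4) also holds for every minimizer of $I(S:A|S_\phi,C)$ among all classifiers with $M$ concepts.*

Take $H=m^2$. Then $2m$ soft concepts have normalized regret at most $1/m$. Information minimization has regret at least $\frac12-o(1)$, even if it is given $e^{o(m)}$ concepts and is solved exactly. The exponential separation therefore appears already with three actions and constant accuracy.

**Proposition 2:** *Let $\epsilon\le1/8$, and let $k$ be as in Theorem 2. Suppose that all distinct $x,x'\in\mathcal X$ satisfy*

$$
\|x\|_\infty\le2/n,\qquad \|x-x'\|_2^2\ge2^{17}/k . \tag{5}
$$

*In the Ladder tasks, some classifier with $N$ concepts has $J\ge\frac12$. If $m$ is large enough, every hard classifier with at most $|\mathcal X|/2$ concepts has $J<\frac12-\epsilon$.*

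The weights (3) are chosen so that an agent that does not know its gate has zero drift when it plays $x$, and a negative drift when it plays any other distribution. The drift is a smoothed triangular discrimination [17] between the two distributions. It accumulates over about $L^2$ moves on a ladder of height $2L$, so it is amplified by a factor of order $L$. With two concepts, a rounding error $\delta$ costs about $\sqrt H\,\delta^2$, which explains the rate $H^{1/4}\epsilon^{-1/2}$.

## 4 Discussion

Our results are consistent with the regret bound of [1]. That bound concerns the abstract policy that imitates $\pi^*$ by marginalization. The good policy in the Board tasks spends most of its steps on strings waiting, which $\pi^*$ never does there. A loss that measures agreement with optimal actions gives no credit for this behavior, although a reinforcement learning algorithm acting on the concepts could exploit it.

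The results have three limitations. The lower bounds of Theorem 2 use $N$ actions and many tasks, and we do not determine the sharp rate for a fixed number of actions. The abstract policies are memoryless, as in [1], and the mechanism relies on exact revisits. Finally, we have not tried to optimize the constants.

## 5 Conclusions

We determined how many hard concepts replace $N$ soft ones in multi-task control, up to a constant in the base when $N\le k$ and in the exponent when $N\ge k$. Sampling followed by rounding attains these rates without knowledge of the tasks. The cost of determinism can be exponential in the horizon, and the mutual information loss does not detect it.

## Supplementary Material

### S1 Proof of Lemma 1

Let $\rho$ be the probability that the episode visits $s$, and let $b$ be the expectation of the payment times the indicator that it does not. Suppose now that $z$ has just been drawn at $s$. Let $w_z$ be the probability that the episode ends without another visit to $s$, and let $u_z$ be the expectation of the payment times the indicator of this event. None of these quantities involves the row $x_s$. They satisfy $0\le u_z\le w_z$ and $1-\gamma\le w_z\le1$.

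The expected payment from $s$ solves

$$
V_s=\sum_z\phi(z|s)\big[u_z+(1-w_z)V_s\big].
$$

Given that $s$ is visited, the number of visits is geometric with parameter $\sum_z\phi(z|s)w_z$. These two facts give (1). Both $u_z$ and $V_sw_z$ lie in $[0,w_z]$, so $|g_{s,z}|\le w_z$.

The episode has expected length $H$, so $\sum_sd_s=H$. The conditional expectation of the payment given the history is a martingale in $[0,1]$. When $z$ is drawn at $s$, it changes by $u_z+(1-w_z)V_s-V_s=g_{s,z}$. By orthogonality of the increments, the second sum in (2) is at most the variance of the payment, which is at most $1/4$. ∎

### S2 Proof of Theorem 1

*One row.* Fix all rows except that of $s$. Let $x=\phi(s)$, let $\hat x$ be its empirical version, and let $V,\hat V\in[0,1]$ be the corresponding values of $V_s$. Put

$$
W=\langle x,w\rangle,\qquad g=u-Vw,\qquad \Gamma=\langle\hat x,g\rangle,\qquad Y=\langle\hat x,w\rangle-W.
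$$

Both $\Gamma$ and $Y$ have mean zero. Since $|g_z|\le w_z\le1$, both have second moment at most $\langle x,w^2\rangle/K\le W/K$.

By (1), $(\hat V-V)(W+Y)=\Gamma$. This identity implies

$$
W\,\mathbb E(\hat V-V)=-\mathbb E\big[(\hat V-V)Y\big]
\qquad\text{and}\qquad
W|\hat V-V|\le|\Gamma|+|Y|.
$$

Combining them and using Cauchy–Schwarz,

$$
W^2\,|\mathbb E(\hat V-V)|\le\mathbb E\big[(|\Gamma|+|Y|)|Y|\big]\le 2W/K .
$$

Sampling this row therefore changes the expected return by at most $(2/K)\,\rho/W$.

*All rows.* Replace each row by its empirical version independently with probability $t$, and let $F(t)$ be the expected return. The function $F$ is a polynomial. Its derivative is the sum over $s$ of the expected effect of sampling row $s$, with the other rows drawn as just described.

Condition on those other rows. If row $s$ is not sampled, then $d_s=\rho/W$. If it is sampled, then $\mathbb E\,d_s=\rho\,\mathbb E[1/(W+Y)]\ge\rho/W$ by Jensen's inequality. For every $t$, we thus have $\rho/W\le\mathbb E[d_s\mid\text{other rows}]$. It follows that

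$$
|F'(t)|\le\frac2K\,\mathbb E\sum_sd_s=\frac{2H}K .
$$

Integrating over $[0,1]$ proves the theorem. ∎

### S3 Proof of Lemma 2

Let $\xi$ be the array of rounding errors, and put $X=x+t\xi$ for $t\in[0,1]$. An entry that is not kept and is not already on the grid lies between grid points $l=j^p/B$ and $l+h=(j+1)^p/B$, with $j\ge1$. Since $l+h\le2^pl$, we always have $|X_s|\ge2^{-p}$. The bounds $(j+1)^2-j^2\le3j$ and $(j+1)^4-j^4\le15j^3$, together with $X_{s,z}\ge l$, give

$$
\frac{h^2}{X_{s,z}}\le\frac9B\quad(p=2),
\qquad
\frac{h^2}{X_{s,z}}\le225\sqrt{\frac{X_{s,z}}B}\quad(p=4). \tag{6}
$$

We have $\frac{d}{dt}\mathbb E J_c(X)=\sum_{s,z}\mathbb E[\xi_{s,z}\,\partial_{s,z}J_c(X)]$. With $W=\langle X_s,w\rangle$, Lemma 1 gives

$$
\partial_{s,z}J_c=\frac{d_s\,g_{s,z}}{|X_s|}=\frac{\Lambda}{W^2},
\qquad
\Lambda=\rho\big(u_zW-w_z\langle X_s,u\rangle\big).
$$

The number $\Lambda$ does not depend on the entry $X_{s,z}$.

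Condition on all other entries. The error $\xi_{s,z}$ equals $-a$ with probability $q=1-a/h$, and $h-a$ otherwise, where $0<a<h$. Let $W_-$ and $W_+=W_-+thw_z$ be the two corresponding values of $W$. Then

$$
\big|\mathbb E[\xi_{s,z}\,\partial_{s,z}J_c]\big|
=qa\,|\Lambda|\,\big(W_-^{-2}-W_+^{-2}\big)
\le q\cdot\frac{2th^2|\Lambda|w_z}{W_-^3}
\le2t\,\mathbb E\Big[h^2\,|\partial_{s,z}J_c|\,\frac{w_z}W\Big].
$$

The last step holds because $W=W_-$ with probability $q$.

Put $\theta_{s,z}=X_{s,z}w_z/W$, so that $\sum_z\theta_{s,z}=1$. Summing over the entries that move,

$$
\Big|\frac d{dt}\mathbb EJ_c(X)\Big|
\le2t\,\mathbb E\sum_s\frac{d_s}{|X_s|}\sum_z\theta_{s,z}\,\frac{h_{s,z}^2}{X_{s,z}}\,|g_{s,z}| . \tag{7}
$$

If $p=2$, then (6), $|g_{s,z}|\le1$, and $\sum_sd_s=H$ bound the double sum by $36H/B$.

If $p=4$, let $\sigma_s^2=\sum_zX_{s,z}g_{s,z}^2/|X_s|$. By (6), the inner sum is at most

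$$
\frac{225}{\sqrt B}\max_z\sqrt{X_{s,z}}\,|g_{s,z}|\le\frac{225}{\sqrt B}\sqrt{|X_s|}\;\sigma_s .
$$

The double sum is therefore at most $900B^{-1/2}\sum_sd_s\sigma_s$. Cauchy–Schwarz and (2), applied to the weights $X$, give $\sum_sd_s\sigma_s\le\sqrt H/2$.

In both cases, integrating (7) over $[0,1]$ completes the proof. ∎

### S4 Proof of the upper bounds in Theorem 2

Fix an optimal abstract policy for $\phi$. It suffices to round $\phi$ randomly into a set of $M$ rows with expected loss at most $\epsilon$. Some realization then loses at most $\epsilon$ on average over tasks, and it is hardened as in Section 2.3.

*Case $N\ge k$.* Here $N\ge H$, since $N<H$ would imply $k>N$. Hence $k=H/\epsilon$. Apply Theorem 1 with $K=\lceil2k\rceil\le3k$. The number of empirical distributions is at most

$$
\binom{N+K}{K}\le\big(e(1+N/K)\big)^K\le(2eN/k)^{3k}\le(eN/k)^{6k}.
$$

*Case $N\le k$.* First apply Theorem 1 with $K=\lceil4H/\epsilon\rceil$, at a cost of at most $\epsilon/2$. Next multiply each row by a factor in $[1,2)$ that turns one of its largest entries into a power of two, and designate that entry. The classifier is unchanged, $1\le|x_s|<2$, and all nonzero entries are at least $1/K$. The designated entry lies in $[1/N,1]$, so there are at most $N^2\le4^{N-1}$ choices for its position and value.

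Now apply Lemma 2 with

$$
(p,B)=\big(4,\ 900^2H/\epsilon^2\big)\ \text{ if }N\le H,
\qquad
(p,B)=\big(2,\ 72H/\epsilon\big)\ \text{ if }N>H.
$$

In both cases $B\ge\max(K,N)$, the cost is at most $\epsilon/2$, and $(B/N)^{1/p}\le30\sqrt{k/N}$.

Rounding multiplies an entry by at most $2^p$. The $N-1$ undesignated entries $j_z^p/B$ thus satisfy $\sum_zj_z^p\le B':=2^{p+1}B$. With $\lambda=(N-1)/B'\le1$, the number of such integer vectors is at most

$$
e^{\lambda B'}\Big(\sum_{j\ge0}e^{-\lambda j^p}\Big)^{N-1}
\le\big(e(1+\lambda^{-1/p})\big)^{N-1}
\le\big(2e\,\lambda^{-1/p}\big)^{N-1}.
$$

Since $\lambda^{-1/p}=O(\sqrt{k/N})$, the number of rows is at most $(\kappa_2k/N)^{(N-1)/2}$. ∎

### S5 Proof of Proposition 2

The soft classifier maps $(v,x,G_1,\dots,G_m)$ to $x$, and its policy plays the concept as the action. Moving up and moving down then both have probability $x(G_c)/2$. The level is a martingale, so the return is $1/2$.

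Now fix a hard classifier with $M\le|\mathcal X|/2$ concepts and a task $c$. Any abstract policy for this task is a list of action distributions $y_1,\dots,y_M$. Call a *stage* the period from entering an interior level until the agent leaves it or the episode stops. During a stage the state is constant, and hence so are the concept $Z$ and the distribution $y=y_Z$. Since $\eta=2(1-\gamma)/\gamma$, the stage ends by moving up, moving down, or stopping in the proportions

$$
y(G_c):x(G_c):\eta . \tag{8}
$$

We first analyze a *blind* process. In each of its stages, $(x,Z)$ has its true distribution for the current level, but the gate in (8) is drawn from $\omega_x$ independently of $Z$. We will use $\eta\le4/H\le4\nu$ and $\nu\le1/2$.

*Step 1: one stage.* For $x,y\in\Delta([N])$ define

$$
D(x,y)=\frac1{2\nu+\eta}\,\mathbb E_{G\sim P}\,\frac{(x(G)-y(G))^2}{x(G)+y(G)+\eta}.
$$

We have $\mathbb E_Px(G)=\mathbb E_Py(G)=\nu$, and for nonnegative numbers $a,b$,

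$$
\frac{(2a+\eta)(b-a)}{a+b+\eta}=(b-a)-\frac{(b-a)^2}{a+b+\eta}.
$$

By (3) and (8), the expected change of level in a blind stage, given $x$ and $Z$, is therefore exactly $-D(x,y_Z)$. The probability of stopping in that stage is

$$
\frac{\eta}{2\nu+\eta}\,\mathbb E_P\,\frac{2x(G)+\eta}{x(G)+y(G)+\eta}\le\frac\eta\nu\le\frac{4n}H\le\frac{16}{L^2}. \tag{9}
$$

*Step 2: the drift is negative.* Let $x\ne x'$ belong to $\mathcal X$, and put $f=x-x'$. Since $\sum_zf_z=0$, we have $\mathbb E_Pf(G)^2=\nu(1-\nu)\|f\|_2^2$. Expanding in the centered indicators of $G$,

$$
\begin{aligned}
\mathbb E_P\big[f(G)^2\,(x(G)+x'(G)+\eta)\big]
&=\nu(1-\nu)\sum_zf_z^2\,\big[2\nu+\eta+(1-2\nu)(x_z+x'_z)\big]\\
&\le10\nu\;\mathbb E_Pf(G)^2 ,
\end{aligned}
$$

where we used $\|x+x'\|_\infty\le4\nu$. Cauchy–Schwarz and (5) now give

$$
D(x,x')\ge\frac1{6\nu}\cdot\frac{\nu(1-\nu)\|f\|_2^2}{10\nu}\ge\frac n{120}\|f\|_2^2\ge D_0:=\frac{2^{17}n}{120\,k}.
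$$

For positive $a,b$, the quantity $(a-b)^2/(a+b)$ lies between $(\sqrt a-\sqrt b)^2$ and twice that amount. Apply this to $x(G)+\eta/2$, $x'(G)+\eta/2$, and $y(G)+\eta/2$. It gives, for every $y$,

$$
D(x,x')\le4\big[D(x,y)+D(x',y)\big].
$$

Each $y_i$ consequently has $D(x,y_i)<D_0/8$ for at most one $x\in\mathcal X$. At least half of the points of $\mathcal X$ thus have $D(x,y_i)\ge D_0/8$ for every $i$. At every interior level, the expected change of level in a blind stage is at most $-\beta$, where $\beta=D_0/16$. Since $k=\sqrt{Hn}/\epsilon$,

$$
L\beta\ge\frac{2^{17}}{1920}\,\epsilon>68\,\epsilon . \tag{10}
$$

*Step 3: the drift accumulates.* Let $\tau$ be the number of stages of the blind process. By (8), each stage stops with probability at least $\eta/(2+\eta)=1/H$, so $\mathbb E\tau\le H$. Let $v_*$ be the final level and put $\mu=-\mathbb Ev_*$. The blind return is $\frac12-\mu/(2L)$.

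The number $\mu$ is the expected sum of the absolute drifts of the stages, so $\mu\ge\beta\,\mathbb E\tau$. A stage increases the squared level, in expectation, by at most $1$ plus $2L$ times its absolute drift. Hence

$$
\mathbb Ev_*^2\le\mathbb E\tau+2L\mu .
$$

Unless some stage ends by stopping, $|v_*|=L$. By (9), this gives $\mathbb Ev_*^2\ge L^2-16\,\mathbb E\tau$. Together, these inequalities yield $L^2\le\mu\,(17/\beta+2L)$, and so

$$
\frac\mu{2L}\ge\frac{L\beta}{34+4L\beta}=:\epsilon'>\epsilon .
$$

The last inequality follows from (10) and $\epsilon\le1/8$. The number $\epsilon'$ does not depend on $m$, the classifier, the task, or the policy.

*Step 4: the true process is nearly blind.* At each interior level $v$, the gates are independent given $x$. Therefore

$$
\sum_{c=1}^mI(G_c:Z\,|\,x)\le I(G_1,\dots,G_m:Z\,|\,x)\le\log M .
$$

Let $\delta_{v,c}$ be the total variation distance between the true and blind laws of $(x,Z,G_c)$ at level $v$. Pinsker's inequality gives $\sum_c\delta_{v,c}^2\le\frac12\log M$.

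Couple the two processes stage by stage until they first differ. The expected number of stages is at most $H$, so their returns differ by at most $H\max_v\delta_{v,c}$, whatever the policy. There are fewer than $2L$ interior levels, so

$$
\frac1m\sum_c\max_v\delta_{v,c}\le\Big(\frac1m\sum_{c,v}\delta_{v,c}^2\Big)^{1/2}\le\sqrt{\frac{L\log M}m}.
$$

Every hard classifier with $M\le|\mathcal X|/2$ concepts thus has

$$
J\le\frac12-\epsilon'+H\sqrt{\frac{L\log|\mathcal X|}{m}},
$$

which is below $\frac12-\epsilon$ for large $m$. ∎

### S6 Proof of the lower bounds in Theorem 2 and of Corollary 1

By Proposition 2, $M(N,H,\epsilon)>|\mathcal X|/2$ for every $\mathcal X$ satisfying (5).

*Case $N\le k$.* Every central hyperplane section of the unit cube has volume at least 1 [18]. The set $\{x\in[0,2/N]^N:\sum_zx_z=1\}$ therefore has $(N-1)$-dimensional volume at least $(2/N)^{N-1}$. Its points satisfy the first condition in (5).

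Let $\mathcal X$ be a maximal subset of it with pairwise distances at least $r=\sqrt{2^{17}/k}$. The balls of radius $r$ around $\mathcal X$ cover the set, and the unit ball in dimension $j$ has volume at most $(2\pi e/j)^{j/2}$. Hence

$$
|\mathcal X|\ge\Big(\frac{4(N-1)}{2\pi e\,N^2r^2}\Big)^{(N-1)/2}\ge\Big(\frac{k}{2^{17}\pi e\,N}\Big)^{(N-1)/2}.
$$

Since $2\le4^{(N-1)/2}$, part (i) holds with $\kappa_1=2^{-19}/(\pi e)$.

*Case $N\ge k$.* Here $n=H$ and $k=H/\epsilon\ge2^{17}H$. Put $j=\lfloor2^{-17}k\rfloor$ and $q=\lfloor N/j\rfloor$. Then $j\ge\max(2,H/2,2^{-18}k)$ and $q\ge2^{16}N/k$.

A Hamming ball of radius $j/2$ in $[q]^j$ has at most $2^jq^{j/2}$ points. A greedy choice thus gives at least $(q/4)^{j/2}$ words at pairwise distance at least $j/2$. Identify $[j]\times[q]$ with a subset of $[N]$, and map a word $\alpha$ to the uniform distribution on $\{(i,\alpha_i):i\in[j]\}$.

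These distributions have entries at most $1/j\le2/H$ and pairwise squared distances at least $1/j\ge2^{17}/k$. They satisfy (5), so

$$
M(N,H,\epsilon)>\tfrac12\,(2^{14}N/k)^{j/2}\ge(eN/k)^{j/2}.
$$

Part (ii) holds with $\kappa_3=2^{-19}$. ∎

The first claim of Corollary 1 follows from Theorem 1, with a policy that selects a uniform entry of the tuple and applies $\pi$ to it. For the second claim, a tuple of $K$ hard classifiers has at most $N^K$ values. When $N\ge k^2$, part (ii) requires at least $N^{\kappa_3k/2}$ values. ∎

### S7 Proofs of Lemma 3 and Proposition 1

*Lemma 3.* For a nonnegative vector $y$, let $\Psi(y)=\sum_ay_a\log(|y|/y_a)$. This function is concave and positively homogeneous. By the log-sum inequality, $\Psi(y+y')\ge\Psi(y)+\Psi(y')$, and for nonzero vectors equality holds exactly when they are proportional. Up to a constant, the loss is

$$
\sum_cp_C(c)\sum_z\Psi(y_{z,c}),
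\qquad
y_{z,c}=\sum_sp_S(s|c)\,\phi(z|s)\,\pi^*(\cdot|s,c).
$$

Suppose that a minimizer gives positive probability to two concepts $z,z'$ at a state $s$ of the common support. Move an amount $t$ of this probability from $z'$ to $z$. The loss is concave in $t$ and has an interior minimum at $t=0$, so it is constant nearby. Each of its concave terms is then affine in $t$.

By the equality condition, $y_{z,c}$ and $y_{z',c}$ are both proportional to $\pi^*(\cdot|s,c)$ in every task of positive probability. We can therefore merge $z'$ into $z$ without changing the loss, which frees a label.

The loss is positive. So, in some task, some concept receives mass from a state whose action distribution differs from the concept's marginal one. Move that state's mass to the free label. This does not increase the loss in any task, and it strictly decreases it in that one, contradicting minimality. ∎

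*Proposition 1.* The soft classifier outputs $(i,x_i)$ for a uniform $i\in[m]$. In task $c$, the policy plays $x_i$ if $i=c$ and waits otherwise. It reaches the rewarding state at a geometric time $\tau$ of mean $m$, so its return is $\mathbb E\gamma^\tau\ge1-m/H$.

Suppose now that a classifier is hard on the strings, with concept $Z$. The agent's eventual answer in task $c$ depends on $x$ only through $Z$. By Pinsker's inequality, it is correct with probability at most $\frac12+\sqrt{I(x_c:Z)/2}$. The bits are independent, so $\sum_cI(x_c:Z)\le\log M$. Averaging over tasks gives (4).

Finally, an optimal policy answers correctly at once. In every task, its state distribution is supported on all the strings and the rewarding state. Any two strings require different actions in some task, so zero loss needs at least $2^m$ concepts. When $M<2^m$, Lemma 3 shows that every minimizer is hard on the strings, and (4) applies. ∎
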